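# No-Regret Clipping: Learning the Clipping Geometry of DPSGD at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Several variants of Differentially Private Stochastic Gradient Descent (DPSGD) adapt a clipping ellipsoid during training, but none is known to approach the best ellipsoid. We give an algorithm that does. It has the privacy guarantee of DPSGD, needs no public data, and handles diagonal, full and layer-wise Kronecker geometries. On every sequence of gradients, it matches both the noise and the clipping error of the best geometry in hindsight, up to factors arbitrarily close to one and an additive term. For long runs on $N$ records, this term is $\tilde O(\sum_j k_j\sqrt{m_j}/(N\epsilon))$, where factor $j$ of the geometry has size $m_j$ and $k_j$ significant eigenvalues. We prove a matching lower bound, which holds even for offline algorithms that spend their whole privacy budget on the geometry. As a consequence, we obtain non-convex convergence rates whose leading term is the one available when the geometry is known.

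## 1 Introduction

DPSGD [1] clips every per-sample gradient to a Euclidean ball. When gradients are anisotropic, an ellipsoid $\{g:g^\top Gg\le C^2\}$ can clip much less at the same total noise. Xu et al. [2] bound the clipping bias through $\mathrm{Tr}(GF)$, where $F$ is the second moment of the gradients, and show that $G\propto F^{-1/2}$ minimizes this bound. Their algorithm, CA-DPSGD, estimates a diagonal $G_t$ during training.

Whether such an estimate becomes good has remained open. The convergence bound in [2] contains the terms $\mathrm{Tr}(G_tF_t)$ and does not control them. The difficulty is that the gradients change over time and are seen only through the clipping and noise of the current estimate. Xu et al. also leave open how to capture correlations between parameters.

We answer both questions with *No-Regret DPSGD* (NR-DPSGD). **Our contributions are the following.**

- We show that the actual clipping error is jointly convex in the Kronecker factors of the noise covariance. Its gradient can be released within the sensitivity of a DPSGD step.
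- We prove that NR-DPSGD competes with the best geometry in hindsight, with no assumption on the gradients. The price depends on an effective rank and not on a condition number.
- We prove that this price is optimal up to logarithmic factors (Table 1). In particular, Kronecker geometries are cheaper to learn in the worst case than diagonal ones.
- We derive convergence guarantees that compare directly with the best geometry.

| Geometry on $\mathbb R^d$ | $k$ significant eigenvalues | Worst case |
|---|---|---|
| Diagonal | $k/(N\epsilon)$ | $d/(N\epsilon)$ |
| Kronecker, two factors of size $\sqrt d$ | $k\,d^{1/4}/(N\epsilon)$ | $d^{3/4}/(N\epsilon)$ |
| Full | $k\,d^{1/2}/(N\epsilon)$ | $d^{3/2}/(N\epsilon)$ |

*Table 1: Optimal excess clipping error, up to logarithmic factors. In the Kronecker row, $k$ counts eigenvalues of the factors.*

## 2 Related Work

AdaCliP [3], GeoClip [4] and CA-DPSGD [2] derive an ideal geometry from second moments and estimate it from privatized gradients. Their analyses do not compare the estimate with the ideal. Guarantees for anisotropic private optimization have relied on knowledge of gradient moments or a special model [5], or on public data [6, 7]. DP-KFC [8] builds Kronecker factors, as in K-FAC [9], without data. The closest online method is that of Andrew et al. [10], who tune a scalar radius from a noisy count of clipped gradients. Our update is a matrix analogue of theirs. Using spare sensitivity to release second-order information appears in [11].

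For i.i.d. Gaussian data, privately learning a full covariance in spectral norm takes $\tilde\Theta(d^{3/2})$ samples [12, 13]. The value of knowing the covariance for a single mean estimate is studied in [14, 15], and some estimators avoid releasing it [16]. We consider arbitrary, changing gradients and a released geometry.

Our convexity lemma is related to Ando's convexity theorems for tensor products [17]. The update interpolates between matrix multiplicative weights [18] and log-determinant updates [19]. Online learning from noisy outer products was studied for PCA in [20]. The lower bound uses fingerprinting [21] in its score form [22].

## 3 Preliminaries

We minimize $f(x)=\frac1N\sum_{\xi\in D}f(x;\xi)$ over $\mathbb R^d$ and write $g_{t,\xi}=\nabla f(x_t;\xi)$. Adjacent datasets differ by adding or removing a record. At each of $T$ steps, DPSGD puts each record in the batch $\mathcal B_t$ independently with probability $q$. Let $B=qN\ge1$, let $z$ be the noise multiplier, and put
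$$\sigma=zC/B,\qquad \mu=q\sqrt T/z .$$
The calibration of [1] achieves $(\epsilon,\delta)$-DP with $\mu=\Theta(\epsilon/\sqrt{\log(1/\delta)})$ when $\epsilon=O(q^2T)$.

**Geometries.** Split each gradient into matrix blocks $g_\ell$ of shape $m_{\ell1}\times m_{\ell2}$, and let $d_\ell=m_{\ell1}m_{\ell2}$. A *geometry* has positive definite factors $A_j$, indexed by $j=(\ell,1),(\ell,2)$:
$$G^{-1}=\bigoplus_\ell A_{\ell1}\otimes A_{\ell2},\qquad \|g\|_G^2=\sum_\ell\|A_{\ell1}^{-1/2}g_\ell A_{\ell2}^{-1/2}\|_F^2 .$$
Blocks of shape $1\times1$ give all diagonal matrices. One $d\times1$ block gives all positive definite matrices.

Clipping to $\|g\|_G\le C$ is paired with noise $\mathcal N(0,\sigma^2G^{-1})$. Following [2], we call $G$ *admissible* if $\mathrm{Tr}(G^{-1})\le d$, so that its total noise is at most that of DPSGD.

Fix a slack $\theta\in(0,1/20]$. Given an admissible $G$, rescale the two factors in each block to have equal mean eigenvalue. Let $k_j$ be the number of eigenvalues of $A_j$ strictly above $\theta$, and set
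$$\Gamma(G)=\sum_jk_j\sqrt{m_j},\qquad K(G)=\sum_jk_j .$$

**Clipping error.** The fraction of $g$ removed by clipping, and its batch average, are
$$\rho(g;G)=\big(1-C/\|g\|_G\big)_+,\qquad \rho_t(G)=\frac1B\sum_{\xi\in\mathcal B_t}\rho(g_{t,\xi};G).$$
A zero gradient has error zero.

## 4 No-Regret Clipping

### 4.1 Convexity of the Clipping Error

The clipping error controls the bias. It is also bounded by the objectives of both GeoClip and CA-DPSGD.

**Lemma 1.** *If $g$ is random and $F=\mathbb E[gg^\top]$, then*
$$\|\mathbb E[g-\mathrm{clip}_G(g,C)]\|_2^2\le\|F\|\,\mathbb E\rho(g;G),\qquad \mathbb E\rho(g;G)\le\min\Big\{\Pr[\|g\|_G>C],\frac{\mathrm{Tr}(GF)}{4C^2}\Big\}.$$

We can minimize $\rho$ directly. For a unit vector $u$, define $P_{\ell1}(u)=u_\ell u_\ell^\top$ and $P_{\ell2}(u)=u_\ell^\top u_\ell$. Their traces sum to $2$ over all factors.

**Lemma 2.** *Let $g\neq0$ and $u=G^{1/2}g/\|g\|_G$. For every geometry $G'$ with factors $A_j'$,*
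$$\frac1{\|g\|_{G'}}\le\frac1{2\|g\|_G}\sum_j\big\langle A_j^{-1/2}A_j'A_j^{-1/2},P_j(u)\big\rangle .$$
*Consequently, $\rho(g;G)$ is jointly convex in the factors of $G$.*

Both proofs are in Appendix A.

### 4.2 The Algorithm: NR-DPSGD

Let $\zeta\in(0,1/2]$ be a failure probability and $c_0$ a large absolute constant. Set
$$\Lambda=c_0\log\frac{NTd(1+z)}{\theta\zeta},\quad s=z\sqrt{\frac2\theta},\quad \beta=\frac1{100T},\quad \frac1{\gamma_j}=100\Big(s\sqrt{m_jT\Lambda}+\frac{2B+\Lambda}\theta\Big).$$

**Algorithm 1 (NR-DPSGD).** Initialize $\Theta_j=\Lambda I$. For $t=0,\dots,T-1$:

1. Set $H_j=I-e^{-\Theta_j}$. Let $G_t$ have factors $A_j=2\theta H_j^{-1}$.
2. For each $g=g_{t,\xi}$ with $\xi\in\mathcal B_t$, let $\alpha=C/\|g\|_{G_t}$.
   - If $\alpha\ge1$, set $\bar g_\xi=g$ and $M_{j,\xi}=0$.
   - Otherwise, set $\bar g_\xi=(1-\theta)\alpha g$ and $M_{j,\xi}=\max\{\alpha,\theta\}\,P_j(G_t^{1/2}g/\|g\|_{G_t})$.
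3. Release $\tilde g_t=\frac1B\sum_\xi\bar g_\xi+\mathcal N(0,\sigma^2G_t^{-1})$ and $\tilde M_j=\sum_\xi M_{j,\xi}+sZ_j$. Here $Z_j$ is the symmetric part of a fresh standard Gaussian matrix.
4. Set $x_{t+1}=x_t-\eta\tilde g_t$.
5. Let $E_j=\gamma_j\tilde M_j-\beta I$, replaced by $0$ if $\|E_j\|>1/4$. Set $\Theta_j\leftarrow\Theta_j-H_j^{1/2}E_jH_j^{1/2}$.
6. Enforce the noise budget as described below.
7. In each $\Theta_j$, lower all eigenvalues above $\Lambda$ to $\Lambda$.

**Votes from Clipped Gradients.** A clipped gradient is shortened by a further factor $1-\theta$. The sensitivity this frees carries its *vote* $M_{j,\xi}$, which enlarges the ellipsoid in its direction.

Some such addition to CA-DPSGD is necessary. If $q=1$ and the gradients come in pairs $\pm g$, every privatized gradient is pure noise and reveals nothing about the geometry.

**Noise Budget.** Let $a_\ell$ be the average of the mean eigenvalues of the two factors $2\theta H_j^{-1}$ in block $\ell$. Step 6 adds $(\gamma_j\lambda_\ell/m_j)I$ to both $\Theta_j$ of that block. The shifts solve $\lambda_\ell=\lambda d_\ell a_\ell$, with $a_\ell$ evaluated after the shift, and $\lambda\ge0$ is the least value for which
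$$\sum_\ell d_\ell a_\ell^2\le(1+9\theta)^2d. \tag{1}$$
Since $a_\ell$ decreases continuously to $2\theta$ as $\lambda_\ell$ grows, these values exist and can be found by scalar searches. Equality holds in (1) if $\lambda>0$.

**Geometry Update.** Near the floor $2\theta$, Step 5 acts like matrix multiplicative weights. Far above it, the step rescales $A_j$ multiplicatively, so a long axis costs only the logarithm of its length. This is why the guarantee depends on $k_j$ and not on $\mathrm{Tr}A_j$. Each step needs a constant number of eigendecompositions per factor.

## 5 Theoretical Analysis

**Privacy Guarantee.**

**Theorem 3.** *Each step of Algorithm 1 is a post-processing of a Poisson-subsampled Gaussian mechanism with rate $q$, sensitivity $1$ and noise multiplier $z$. Hence the privacy accounting of DPSGD with parameters $(q,z,T)$ applies unchanged.*

The proof is in Appendix B.

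**Regret Guarantee.** Let
$$\hat\rho_t=\frac1B\sum_{\xi\in\mathcal B_t}\frac{\|g_{t,\xi}-\bar g_\xi\|_2}{\|g_{t,\xi}\|_2}$$
be the algorithm's clipping error, including the extra shortening.

**Theorem 4 (Main Theorem).** *Let the gradients be arbitrary and depend arbitrarily on the past. At every step, $\mathrm{Tr}(G_t^{-1})\le(1+10\theta)^2d$. With probability at least $1-\zeta$, simultaneously for all admissible $G$,*
$$\frac1T\sum_t\hat\rho_t\le\frac{1+2\theta}T\sum_t\rho_t(G)+\mathcal E(G),\qquad \mathcal E(G)=c\,\frac{\Lambda^3}{\theta^3}\Big(\frac{1+\Gamma(G)}{N\mu}+\frac{1+K(G)}T\Big),$$
*where $c\ge1$ is an absolute constant. On the same event, one may partition the run into intervals and compare with a different $G^{(i)}$ on each. The additive term is then $\sum_i\mathcal E(G^{(i)})$.*

The proof is in Appendix C. Because the bound is uniform, $G$ may depend on the realized trajectory. At a fixed privacy level, the $K/T$ term vanishes as $T$ grows.

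**Lower Bound.**

**Theorem 5.** *For every $\theta$ and $\kappa\ge1$ there is $c'>0$ with the following property. Consider either setting:*

*(a) there are $n$ blocks of shape $m\times m'$ with $m'\le m$, and $1\le k\le c'm$; put $\Gamma_0=nk\sqrt m$;*

*(b) all blocks are $1\times1$, and $1\le k\le c'd$; put $\Gamma_0=k$.*

*Let $\epsilon\le1$, $\delta\le\epsilon/\sqrt d$ and $N\ge2\Gamma_0/\epsilon$. Take any $(\epsilon,\delta)$-DP algorithm that maps a dataset of vectors to a matrix $\hat G\succ0$, of any structure, with $\mathrm{Tr}(\hat G^{-1})\le\kappa d$. Then there are $g_1,\dots,g_N$ and an admissible $G$ that clips none of them, with $\Gamma(G)\le2\Gamma_0$, such that*
$$\mathbb E\,\frac1N\sum_i\rho(g_i;\hat G)\ge c'\,\frac{\Gamma_0}{N\epsilon}.$$

The proof is in Appendix D. The bound applies to online methods by holding the gradients fixed and taking $\hat G=G_t$ for a random $t$. Theorems 4 and 5 together give Table 1.

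**Convergence Guarantee.** Let $f$ be $L$-smooth and $\Delta_f=f(x_0)-\inf f$. Take $\theta=1/20$ and $\zeta=1/(2NT^2)$.

**Theorem 6.**

*(a) Suppose the covariance of the per-sample gradients always has trace at most $r^2$ and operator norm at most $\nu$. If $\eta\le1/(8L)$, then*
$$\frac1T\sum_t\mathbb E\min\{\nu,\|\nabla f(x_t)\|_2^2\}\le\frac{4\Delta_f}{\eta T}+5L\eta\Big(d\sigma^2+\frac{r^2}B\Big)+4\nu\,\mathbb E\inf_G\Big[\frac1T\sum_t\rho_t(G)+\mathcal E(G)\Big],$$
*where the infimum is over admissible geometries.*

*(b) Let $q=1$ and $\|g_{t,\xi}\|_2\le g_{\max}$. Suppose that on every run some admissible $G$ clips no gradient and has $\mathcal E(G)\le\mathcal E_0$, for a known $\mathcal E_0$. A variant with the same privacy, which skips Step 4 when clipping is heavy, satisfies*
$$\mathbb E\min_t\|\nabla f(x_t)\|_2^2=O\big(L\Delta_f/T+\Lambda d\sigma^2+g_{\max}^2\mathcal E_0^2\big).$$

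The proof is in Appendix E. With $\nu=r^2$, part (a) uses only the smoothness and variance assumptions of [2].

To read off a rate, let $\bar F=\frac1{BT}\sum_t\sum_{\xi\in\mathcal B_t}g_{t,\xi}g_{t,\xi}^\top$. Suppose each run has an admissible $G$ with $d\,\mathrm{Tr}(G\bar F)\le S^2$ and $\Gamma(G)\le\Gamma$. Apply Lemma 1, tune the scalars $\eta T$ and $C$, and take $T$ polynomially large. The bound in (a) becomes
$$O\Big(\frac{S\sqrt{L\Delta_f\nu}}{N\mu}\Big)^{2/3}+\tilde O\Big(\frac{\nu(1+\Gamma)}{N\mu}\Big).$$

Euclidean clipping corresponds to $S=\sqrt{d\,\mathrm{Tr}\bar F}$. With one full block we may take $S=\mathrm{Tr}\bar F^{1/2}$, the value at the ideal geometry of [2]. Learning that geometry costs only a term of lower order in $N$.

For part (b), consider one square block whose gradients have their rows and columns in unknown $k$-dimensional subspaces. Then $dC^2=O(k^2g_{\max}^2)$ suffices and $\Gamma\le2kd^{1/4}$. Treating $L$, $\Delta_f$ and $g_{\max}$ as constants, the rate is
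$$\tilde O\Big(\frac k{N\epsilon}+\frac{k^2\sqrt d+k^4}{(N\epsilon)^2}\Big).$$
The standard DPSGD bound is $\tilde O(\sqrt d/(N\epsilon))$.

## 6 Conclusion

The best clipping geometry can be learned during training under the privacy accounting of DPSGD, and $\Gamma(G)/(N\epsilon)$ is the price up to logarithmic factors. The lower bound concerns the clipping error of a released geometry. It does not cover hidden geometries as in [16], and we do not claim that the optimization rates are minimax. We have not optimized constants or run experiments, and the radius $C$ remains an input.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** The bias is $\mathbb E[\rho g]$. For a unit vector $v$,
$$(\mathbb E[\rho\langle v,g\rangle])^2\le\mathbb E[\rho^2]\,v^\top Fv\le\|F\|\,\mathbb E\rho .$$
The second claim follows from $1-1/y\le\min\{1,y^2/4\}$ for $y\ge1$. ∎

**Lemma 2.** Put $V_j=A_j^{-1/2}A_j'A_j^{-1/2}$ and $\tau=\|g\|_G/\|g\|_{G'}$. Then
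$$\sum_\ell\langle u_\ell,V_{\ell1}^{-1}u_\ell V_{\ell2}^{-1}\rangle=\tau^{-2}.$$
Left and right multiplication commute. We may therefore apply the AM–GM inequality $v_1+v_2+\tau^3/(v_1v_2)\ge3\tau$ in a joint eigenbasis, which gives $\sum_j\langle V_j,P_j(u)\rangle+\tau\ge3\tau$. This is the stated inequality.

Its right side is linear in the $A_j'$, and equality holds at $A_j'=A_j$. So $1/\|g\|_G$ is a minimum of linear functions of the factors, and $\rho$ is convex. ∎

## Appendix B. Privacy Analysis

Given the earlier releases, $G_t$ is fixed. Associate with record $\xi$ the vector
$$\big(G_t^{1/2}\bar g_\xi/C,\ (\sqrt{\theta/2}\,M_{j,\xi})_j\big).$$
If the gradient is not clipped, this vector has norm at most $1$. Otherwise $\sum_j\|P_j(u)\|_F^2\le2\sum_\ell\|u_\ell\|_F^4\le2$, so its squared norm is at most $(1-\theta)^2+\theta\le1$.

Sum these vectors over the batch and add $\mathcal N(0,z^2I)$. Step 3 is a linear image of the result, and the remaining steps are post-processing. ∎

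## Appendix C. Proof of Theorem 4

### C.1 The state and the noise bound

We omit the indices $t$ and $j$ when they are fixed. Write $Q=e^{-\Theta}=I-H$. At the start of every step,
$$0\prec H\preceq\Theta\preceq\Lambda I,\qquad H\preceq I,\qquad\Theta\preceq(1+\Lambda)H .$$
Step 5 keeps $\Theta$ positive definite because $\|E\|\le1/4$ and $H\preceq\Theta$.

Step 7 raises each eigenvalue of a factor by at most $2\theta/(e^\Lambda-1)\le\theta$. By AM–GM, (1) and the triangle inequality,
$$\mathrm{Tr}(G_t^{-1})\le\sum_\ell d_\ell a_\ell^2\le(1+10\theta)^2d .$$
This also holds initially, when $a_\ell\le3\theta$.

### C.2 Rounding the comparator

Let $G$ be admissible, with balanced factors $A_j^*$. Define
$$W_j^*=\Big(\frac{1+6\theta}{2\theta}A_j^*-I\Big)_+ .$$
This matrix has rank at most $k_j$ and norm at most $d/\theta$. Take an $m_j\times k_j$ square root of it and round the entries toward zero to multiples of $\theta^2/(6d^2)$. The resulting *grid matrix* $X_j$ satisfies $\|X_jX_j^\top-W_j^*\|\le\theta/2$. There are at most $e^{km\Lambda/2}$ grid matrices of shape $m\times k$.

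The factors $\bar A_j=2\theta(I+X_jX_j^\top)$ satisfy
$$(1+5\theta)A_j^*\preceq\bar A_j\preceq(1+6\theta)A_j^*+3\theta I. \tag{2}$$
By the upper bound and the triangle inequality, they obey (1). By the lower bound, their geometry $\bar G$ has $\|g\|_{\bar G}\le\|g\|_G/(1+5\theta)$.

### C.3 Two potentials

Let $R=14(1+\Lambda)/\theta^2$. For each factor, define
$$\Phi(\Theta)=-\log\det(I-e^{-\Theta}),\qquad\Psi(\Theta)=R\log\det(I+X^\top\Theta X/R),$$
with $\Psi=0$ if $k=0$.

The function $\Phi$ is nonnegative and convex, with gradient $-W$, where $W=H^{-1}-I$. The function $\Psi$ is concave and increasing, and $0\le\Psi\le Rk\Lambda$ when $\Theta\preceq\Lambda I$. Its gradient is
$$U=X(I+X^\top\Theta X/R)^{-1}X^\top .$$
We have $U\preceq XX^\top$ and $U\preceq R\Theta^{-1}\preceq RH^{-1}$. Thus $\tilde U=H^{1/2}UH^{1/2}$ has rank at most $k$ and norm at most $R$.

**Lemma 7.** *If $E$ is symmetric and $\|E\|\le1/4$, then*
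$$\Phi(\Theta-H^{1/2}EH^{1/2})\le\Phi(\Theta)+\langle Q,E+3E^2\rangle .$$

*Proof.* Let $\Delta=H^{1/2}EH^{1/2}$ and $Y=Q^{1/2}(E+E^2)Q^{1/2}$, so that $\|Y\|\le5/16$. We have
$$e^\Delta\preceq I+\Delta+\Delta^2\preceq I+H^{1/2}(E+E^2)H^{1/2}.$$
Since $Q$ and $H$ commute,
$$I-Q^{1/2}e^\Delta Q^{1/2}\succeq H^{1/2}(I-Y)H^{1/2}\succ0 .$$

The Golden–Thompson inequality for Schatten norms [23] states that $\mathrm{Tr}\,e^{p(S_1+S_2)}\le\mathrm{Tr}(e^{S_1/2}e^{S_2}e^{S_1/2})^p$ for symmetric $S_1,S_2$ and $p\ge1$. Hence
$$\Phi(\Theta-\Delta)=\sum_{p\ge1}\frac{\mathrm{Tr}\,e^{p(\Delta-\Theta)}}p\le-\log\det(I-Q^{1/2}e^\Delta Q^{1/2})\le\Phi(\Theta)+\mathrm{Tr}\,Y+\mathrm{Tr}\,Y^2 .$$
Finally, $\mathrm{Tr}\,Y^2\le\langle Q,(E+E^2)^2\rangle\le2\langle Q,E^2\rangle$. ∎

The next lemma shows that every vote pays for the regret on its own gradient.

**Lemma 8.** *Consider one sampled gradient $g$, with error $\hat\rho=\|g-\bar g_\xi\|_2/\|g\|_2$. Then*
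$$\sum_j\langle\tilde U_j-(1+\theta)Q_j,\,M_{j,\xi}\rangle\ge2(1+3\theta)\big[(1-\theta)\hat\rho-\rho(g;G)\big].$$

*Proof.* If $g$ is not clipped, the left side and $\hat\rho$ both vanish. So assume $\alpha<1$. Put
$$w=\max\{\alpha,\theta\},\qquad u=G_t^{1/2}g/\|g\|_{G_t},\qquad\theta'=\theta^2/7 .$$

*Comparing $U$ with $XX^\top$.* For every vector $y$,
$$y^\top(I+U)^{-1}y=\min_b\big\{\|y-Xb\|_2^2+\|b\|_2^2+\|Xb\|_\Theta^2/R\big\}.$$
Without the last term, the minimum is $y^\top(I+XX^\top)^{-1}y$. Also,
$$\|Xb\|_\Theta^2/R\le2(\|y\|_\Theta^2+\|y-Xb\|_\Theta^2)/R\le\theta'(\|y\|_H^2+\|y-Xb\|_2^2).$$
It follows that
$$(I+U)^{-1}\preceq(1+\theta')(I+XX^\top)^{-1}+\theta'H .$$
Let $V=H+\tilde U$ and $J=A^{1/2}\bar A^{-1}A^{1/2}$, where $A=2\theta H^{-1}$. Conjugating by $H^{-1/2}$ and inverting gives
$$V\succeq\varphi(J),\qquad\varphi(h)=\frac1{(1+\theta')h+\theta'} .$$

*A scalar inequality.* For $0<\tau\le2/\theta$ and $h_1,h_2>0$,
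$$\varphi(h_1)+\varphi(h_2)+\tau^3h_1h_2\ge3\tau(1-\theta). \tag{3}$$
This is immediate if some $\varphi(h_i)\ge3\tau$. Otherwise
$$h_i\varphi(h_i)=\frac{1-\theta'\varphi(h_i)}{1+\theta'}\ge1-\theta$$
for both $i$, and (3) follows from AM–GM.

*Combining the two.* Let $\alpha^*=1-\rho(g;G)$ and $\tau=(1+5\theta)\alpha^*/w\le2/\theta$. By (2),
$$\sum_\ell\langle u_\ell,J_{\ell1}u_\ell J_{\ell2}\rangle=\frac{\|g\|_{\bar G}^2}{\|g\|_{G_t}^2}\le\Big(\frac{\alpha}{(1+5\theta)\alpha^*}\Big)^2\le\tau^{-2}.$$
Applying (3) in a joint eigenbasis, as in Lemma 2, gives $\sum_j\langle V_j,P_j(u)\rangle\ge(2-3\theta)\tau$.

Since $\tilde U-(1+\theta)Q\succeq V-(1+\theta)I$, the left side of the lemma is at least
$$(2-3\theta)(1+5\theta)\alpha^*-2(1+\theta)w\ge2(1+3\theta)\big[\alpha^*-(1-\theta)w\big],$$
where we used $\theta\le1/20$. Finally, $\hat\rho=1-(1-\theta)\alpha$. So $1-(1-\theta)w\ge(1-\theta)\hat\rho$ in both cases, $w=\alpha$ and $w=\theta$. ∎

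### C.4 A good event

With probability at least $1-\zeta$, the following three statements hold.

**(i)** For all $t$ and $j$, we have $|\mathcal B_t|\le2B+\Lambda$ and $\|Z_{t,j}\|^2\le m_j\Lambda$. This follows from the Chernoff bound, the tail bound for the norm of a Gaussian matrix, and a union bound.

**(ii)** We have
$$\sum_{t,j}\langle Q_{t,j},Z_{t,j}\rangle\le\frac1{2\sqrt T}\sum_{t,j}\mathrm{Tr}\,Q_{t,j}+\Lambda\sqrt T .$$
Given the past, the summands at step $t$ are independent centered Gaussians with variances $\|Q\|_F^2\le\mathrm{Tr}\,Q$. The exponential supermartingale with parameter $T^{-1/2}$ gives failure probability at most $e^{-\Lambda}$.

**(iii)** For every $j$, every $k\ge1$, every $m_j\times k$ grid matrix and every interval $\mathcal I$,
$$\Big|\sum_{t\in\mathcal I}\langle\tilde U_{t,j},Z_{t,j}\rangle\Big|\le Rk\sqrt{2m_jT\Lambda}\le\frac{Rk}{s\gamma_j}.$$
For a fixed grid matrix, $\tilde U_{t,j}$ is determined by the past and $\|\tilde U_{t,j}\|_F^2\le kR^2$. So one such bound fails with probability at most $2e^{-km_j\Lambda}$. A union bound covers the $e^{km_j\Lambda/2}$ grid matrices and all $j$, $k$ and $\mathcal I$.

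This event does not depend on $G$. We assume it from now on.

### C.5 One iteration

Let $M_j=\sum_\xi M_{j,\xi}\succeq0$. By (i), $\|\gamma M\|\le\theta/100$ and $\gamma^2s^2\|Z\|^2\le\beta/100$. So $E=\gamma M+\gamma sZ-\beta I$ is not replaced by zero.

Using $E^2\preceq3(\gamma^2M^2+\gamma^2s^2Z^2+\beta^2I)$, we get
$$E+3E^2\preceq(1+\theta)\gamma M+\gamma sZ-\tfrac\beta2I. \tag{4}$$

Let $\Theta'$ and $\Theta''$ be the states after Steps 5 and 6, and let $W''$ be the value of $W$ at $\Theta''$. Convexity of $\Phi$ and concavity of $\Psi$ give
$$\Phi(\Theta'')\le\Phi(\Theta')-\langle W'',\Theta''-\Theta'\rangle,$$
$$\Psi(\Theta'')\le\Psi(\Theta)-\langle\tilde U,E\rangle+\langle U,\Theta''-\Theta'\rangle .$$

Let $a_\ell''$ and $a_\ell^U$ be the values of $a_\ell$ for the factors $2\theta(I+W_j'')$ and $2\theta(I+U_j)$. The terms from Step 6 contribute
$$\sum_j\frac{\langle U_j-W_j'',\Theta_j''-\Theta_j'\rangle}{\gamma_j}=\frac\lambda\theta\sum_\ell d_\ell a_\ell''(a_\ell^U-a_\ell'')\le0 .$$
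The inequality is Cauchy–Schwarz. Indeed, $a^U$ obeys (1) because $U\preceq XX^\top$, and $a''$ attains equality in (1) when $\lambda>0$.

Step 7 does not increase $\Psi$, and it increases $\Phi$ by at most $2m_je^{-\Lambda}$. Our choice of $\Lambda$ ensures $\sum_j2m_je^{-\Lambda}/\gamma_j\le1/T$.

Define $\mathcal P_t=\sum_j\big(\Phi(\Theta_{t,j})+\Psi_j(\Theta_{t,j})\big)/\gamma_j$. Combining the bounds above with (4) and Lemmas 7 and 8,
$$\begin{aligned}\mathcal P_{t+1}-\mathcal P_t\le{}&-2(1+3\theta)B\big[(1-\theta)\hat\rho_t-\rho_t(G)\big]+\frac1T\\&+\sum_j\Big(s\langle Q_j-\tilde U_j,Z_j\rangle-\frac{\beta\,\mathrm{Tr}\,Q_j}{2\gamma_j}+\frac{\beta Rk_j}{\gamma_j}\Big).\end{aligned}$$

### C.6 Summation

We have $\mathcal P_T\ge0$ and $\mathcal P_0\le1+R\Lambda\sum_jk_j/\gamma_j$. Since $\beta/\gamma_j\ge s/\sqrt T$, the negative trace terms absorb those in (ii). With (iii), summing over $t$ gives
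$$2(1+3\theta)B\sum_t\big[(1-\theta)\hat\rho_t-\rho_t(G)\big]\le2+s\Lambda\sqrt T+R(\Lambda+2)\sum_j\frac{k_j}{\gamma_j}.$$
Divide by $2(1+3\theta)(1-\theta)BT$. Since $B\sqrt T/z=N\mu$ and $1/(1-\theta)\le1+2\theta$, the stated bound follows.

For a partition into intervals, the $\Phi$ terms still telescope over the whole run. On each interval, the $\Psi$ terms start at no more than $R\Lambda\sum_jk_j/\gamma_j$ and end nonnegative, and (iii) applies. The costs of the comparators therefore add. ∎

## Appendix D. Proof of Theorem 5

In both settings we draw a random dataset, padded with zero vectors, that always has a suitable $G$. It then suffices to bound the error on average over the dataset.

**Setting (a).** Set
$$r_1^2=\frac m{4k},\qquad r_2^2=\frac\theta2,\qquad r_3=9\sqrt\kappa,\qquad n_0=\Big\lfloor\frac{r_2\sqrt m}{64\pi r_3\epsilon}\Big\rfloor .$$
For small $c'$, we have $n_0\ge1$ and $\pi r_3/r_1\le1/16$.

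Let $\omega,\omega_i\in\mathbb R^m$ be independent, with i.i.d. coordinates of density $\cos^2(\pi y/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. A *cluster* consists of a center $v=r_1\omega/\sqrt m$ and points $y_i=v+r_2\omega_i/\sqrt m$ for $i\le n_0$. Give each block $k$ independent clusters. A point $y$ yields the record that equals $C\sqrt{m'/2}\,ye_1^\top$ in its block and is zero elsewhere.

*The comparator.* In each block, take
$$A_{\ell1}=\theta I+b\sum_vvv^\top,\qquad A_{\ell2}=\theta I+(1-\theta)m'e_1e_1^\top,$$
with $b$ chosen so that $\mathrm{Tr}A_{\ell1}=m$. Since $\|v\|_2\le r_1$, we have $b\ge2$. Hence $yy^\top\preceq2vv^\top+\theta I\preceq A_{\ell1}$ for each point, and no record is clipped. This geometry is admissible, and $\Gamma(G)\le n(k\sqrt m+\sqrt{m'})\le2\Gamma_0$.

*When a cluster is clipped.* Take the principal submatrix of $\hat G^{-1}$ on the first column of block $\ell$. Let $\Pi_\ell$ project onto its eigenspaces with eigenvalue at most $8\kappa m'$. The trace bound gives
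$$\sum_\ell(m-\operatorname{rank}\Pi_\ell)\le nm/8. \tag{5}$$
A principal submatrix of $\hat G$ dominates the inverse of the corresponding submatrix of $\hat G^{-1}$. So a record with point $y$ has $\|g\|_{\hat G}\ge C\|\Pi_\ell y\|_2/(4\sqrt\kappa)$. If $\|\Pi_\ell v\|_2\ge r_3$, every record in that cluster therefore has error at least $1/2$.

*Fingerprinting.* Fix a cluster, write $\Pi=\Pi_\ell$, and let $Y=\Pi v/\max\{r_3,\|\Pi v\|_2\}$. For fixed $\Pi$, this field is Lipschitz in $v$, has norm at most $1$, and satisfies
$$\operatorname{div}_vY\ge\frac{\operatorname{rank}\Pi}{r_3}\,\mathbf 1[\|\Pi v\|_2<r_3]\quad\text{almost everywhere}.$$

The output depends on $v$ only through the points. Integration by parts in $v$ thus gives
$$\mathbb E\operatorname{div}_vY=-\mathbb E\Big\langle Y,s_0+\sum_{i=1}^{n_0}s_i\Big\rangle .$$
Here $s_0$ is the score of the prior, with $\mathbb E\|s_0\|_2\le\pi m/r_1$. The score $s_i$ of point $i$ is a centered function of $\omega_i$ with covariance $(\pi^2m/r_2^2)I$.

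Let $Y'$ be the same field computed from a run without record $i$. It is independent of $s_i$, so $\mathbb E\langle Y',s_i\rangle=0$. Condition on all centers and points, and apply privacy to the positive and negative parts of $\langle Y,s_i\rangle$. This gives
$$|\mathbb E\langle Y,s_i\rangle|\le(e^\epsilon-1)\,\mathbb E|\langle Y',s_i\rangle|+2\delta\,\mathbb E\|s_i\|_2\le4\pi\epsilon\sqrt m/r_2 .$$
Consequently,
$$\mathbb E\Big[\frac{\operatorname{rank}\Pi}m\,\mathbf 1[\|\Pi v\|_2<r_3]\Big]\le\frac{\pi r_3}{r_1}+\frac{4\pi r_3n_0\epsilon}{r_2\sqrt m}\le\frac18 .$$

Average over clusters and use (5). In expectation, at most a quarter of the clusters have $\|\Pi v\|_2<r_3$. The expected error is therefore at least $3nkn_0/(8N)\ge c'\Gamma_0/(N\epsilon)$.

**Setting (b).** Draw $k$ coordinates independently and uniformly. For each drawn $i$, include a cluster of $\lceil1/\epsilon\rceil$ copies of $C\sqrt{d/(2k)}\,e_i$. Let $G^{-1}$ be diagonal, with entries $d/(2k)$ on the drawn coordinates and $\theta^2$ elsewhere. This geometry is admissible, clips nothing, and has $\Gamma(G)\le2k$.

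A cluster has error below $1/2$ only if $(\hat G^{-1})_{ii}\ge1/\hat G_{ii}>d/(8k)$. At most $8\kappa k$ coordinates have this property. If the cluster is removed, its coordinate is independent of $\hat G$. By group privacy, the cluster has error below $1/2$ with probability at most
$$e^2(8\kappa k/d+2\delta/\epsilon)\le1/2$$
for small $c'$. The expected error is at least $k/(4N\epsilon)$. ∎

## Appendix E. Proof of Theorem 6

**Part (a).** Condition on the past, and write $\bar g_\xi=c_\xi g_{t,\xi}$ for every record, with $c_\xi\in[0,1]$. Let $1-p$ be the average of $c_\xi$ over the dataset, so that $p$ is the conditional mean of $\hat\rho_t$. Write $\nabla=\nabla f(x_t)$.

By Cauchy–Schwarz, $\mathbb E\tilde g_t=(1-p)\nabla+e$ with $\|e\|_2^2\le\nu\operatorname{Var}(c_\xi)\le\nu p(1-p)$. Therefore
$$\langle\nabla,\mathbb E\tilde g_t\rangle\ge\tfrac12(1-p)\|\nabla\|_2^2-\tfrac12\nu p .$$
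The average of $\|\bar g_\xi\|_2^2$ is at most $2(1-p)\|\nabla\|_2^2+2r^2$, and $\mathrm{Tr}(G_t^{-1})\le9d/4$. Since $B\ge1$,
$$\mathbb E\|\tilde g_t\|_2^2\le4(1-p)\|\nabla\|_2^2+2\nu p+2r^2/B+\tfrac94d\sigma^2 .$$
Smoothness and $L\eta\le1/8$ now give
$$\mathbb Ef(x_{t+1})\le f(x_t)-\tfrac\eta4(1-p)\|\nabla\|_2^2+\tfrac58\eta\nu p+\tfrac98L\eta^2(d\sigma^2+r^2/B).$$

Sum over $t$ and use $\min\{\nu,\|\nabla\|_2^2\}\le(1-p)\|\nabla\|_2^2+\nu p$. This proves the bound with last term $\frac{7\nu}{2T}\sum_t\mathbb E\hat\rho_t$.

Theorem 4 bounds that term. Its failure event adds at most $\zeta N\le1/T$ to the mean error, which $\mathcal E(G)$ absorbs.

**Part (b).** For a clipped record, Appendix B leaves unused squared norm $\theta-\theta^2\ge\theta/2$. We may thus append $\sqrt{\theta/2}$ times each record's clipping error to its vector. This releases $\hat\rho_t+\mathcal N(0,s^2/N^2)$ with unchanged privacy.

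Let $b=s\sqrt\Lambda/N$. Perform Step 4, with $\eta=1/L$, only when the released value is at most $2\mathcal E_0+b$. Let $\chi_t$ indicate this event. Given the past, it is independent of the gradient noise.

A performed step satisfies
$$2L\big(f(x_{t+1})-f(x_t)\big)\le\|\tilde g_t-\nabla\|_2^2-\|\nabla\|_2^2 ,$$
and its bias has norm at most $g_{\max}\hat\rho_t$. Hence
$$\mathbb E\sum_t\chi_t\|\nabla f(x_t)\|_2^2\le2L\Delta_f+\tfrac94Td\sigma^2+g_{\max}^2\,\mathbb E\sum_t\chi_t\hat\rho_t^2 .$$

With probability at least $1-2\zeta$, the event of Theorem 4 holds and every noise value added to $\hat\rho_t$ has magnitude at most $b$. Then $\frac1T\sum_t\hat\rho_t\le\mathcal E_0$, so at least $T/2$ steps are performed. Each of them has $\hat\rho_t\le2\mathcal E_0+2b$.

The failure event contributes $O(\zeta g_{\max}^2)=O(g_{\max}^2\mathcal E_0^2)$. Finally, an admissible ellipsoid lies in the ball of radius $C\sqrt d$, so we may assume $g_{\max}^2\le dC^2$. This gives $g_{\max}^2b^2=O(\Lambda d\sigma^2)$ and completes the proof. ∎
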